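# On Power Means of the Number of Witnesses in Machine Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Project a binary matrix with $k$ distinct rows and $n$ columns on each set of $q$ columns, and count the distinct rows. The arithmetic mean of these counts is known to be smallest when the rows are the binary representations of $0,\dots,k-1$. We ask which other power means this matrix minimizes, and find two sharp thresholds. It minimizes the mean of order $p$ for every $k$ when $p\le1$, and for every power of two when $p\le\log_2(1+n/q)$. Above the second threshold it loses by a power of $k$, provided $q/n$ is fixed and $\log k=o(n)$. We determine the optimal exponent there in a range that includes every $p\le2$. The main tool is a sharp inequality bounding the number of rows by two moments of the size of a random projection.

## 1 Introduction

A finite concept class can be written as a binary matrix $M$, with a row for each concept and a column for each example. A teacher conveys a concept by a *witness*, a set of examples labelled in agreement with it. The witnesses available on a set $Q$ of examples are the distinct rows of the submatrix $M(Q)$. Different concepts need different witnesses, so a class with small projections is hard to teach.

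While analysing their Greedy teacher, Ferri et al. [7] asked which $k\times n$ matrix with distinct rows has the fewest witnesses of size $q$. Håvardstun, Kratochvíl, Sunde and Telle [10] proved that it is the matrix $H_{n,k}$ that counts from $0$ to $k-1$ in binary. After complementation, this is also the face-isoperimetric theorem of Bollobás and Radcliffe [3]. Simon and Telle [15] apply it to other teaching parameters, and Lev and Rudnev [11] treat sums of projections in $\mathbb Z^n$.

The matrix $H_{n,k}$ distributes its witnesses very unevenly, because only $\lceil\log_2k\rceil$ of its columns are non-constant. It is therefore natural to ask whether it is the worst case only on average. Does it also minimize the product of the projection sizes, or the sum of their squares? In this paper we determine the power means for which it is optimal. For example, when $q=n/2$ it minimizes the geometric mean for every $k$, and the mean of order $\log_2 3$ for every power of two. However, for $k\to\infty$ with $\log k=o(n)$, its mean square is $k^{1.321\ldots+o(1)}$, whereas the minimum is $k^{1.279\ldots+o(1)}$.

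Earlier work concerns two further means. For the geometric mean, Shearer's inequality [6] gives the lower bound $k^{q/n}$, which is attained when $k$ is a power of two. We obtain the exact minimum for every $k$. The largest projection, of order $p=\infty$, was studied by Bollobás and Radcliffe [4] and by Alon, Moshkovitz and Solomon [2]. The latter showed that for $k=n^r$ and $q=\alpha n$ its minimum is $n^{\mu+o(1)}$, where
$$\mu=\frac{r+1-\log_2(1+\alpha)}{2-\log_2(1+\alpha)}.$$
We borrow two ideas from [2]: taking unions of many cubes, and applying a Kruskal–Katona bound inside links. For convex bodies, the analogous question about power means of projections was answered by Milman and Yehudayoff [12].

Section 2 states our three theorems, and Section 3 proves the first two. Section 4 reduces the third to a moment inequality, which is proved in Section 5.

## 2 Statement of the main theorems

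Let $1\le q\le n$ and $1\le k\le 2^n$. We write $\mathcal M_{n,k}$ for the set of binary $k\times n$ matrices with distinct rows, and $dif(A)$ for the number of distinct rows of a matrix $A$. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For real $p\neq0$ put
$$m_{q,p}(M)=\Bigg(\binom nq^{-1}\sum_{Q\subseteq[n],\ |Q|=q}dif(M(Q))^p\Bigg)^{1/p},$$
and let $m_{q,0}(M)$ be the geometric mean. We compare
$$m_{q,p}(n,k)=\min_{M\in\mathcal M_{n,k}}m_{q,p}(M)\qquad\text{and}\qquad h_{q,p}(n,k)=m_{q,p}(H_{n,k}).$$
The theorem of [10] says that these agree for $p=1$.

**Theorem 2.1.** *For every nondecreasing concave function $\varphi:(0,\infty)\to\mathbb R$, the matrix $H_{n,k}$ minimizes $\sum_{|Q|=q}\varphi(dif(M(Q)))$ over $\mathcal M_{n,k}$. In particular, $m_{q,p}(n,k)=h_{q,p}(n,k)$ for all $p\le1$.*

**Theorem 2.2.**

*(a) Let $1\le p\le\log(1+n/q)$. Then $m_{q,p}(n,k)=h_{q,p}(n,k)$ if $k$ is a power of two, and $h_{q,p}(n,k)\le2^{1/p}m_{q,p}(n,k)$ for every $k$.*

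*(b) Let $p>1$ and $0<\alpha<1$. There is a $k$ such that, if $n\to\infty$ and $q/n\to\alpha$, then eventually $m_{q,p}(n,k)<h_{q,p}(n,k)$.*

The last theorem shows that the range in (a) is sharp for every limiting ratio $\alpha\in(0,1)$. Put
$$L(r)=1-\alpha+\alpha2^r,\qquad\lambda_r=\log L(r),\qquad p^*=\log(1+1/\alpha).$$
For $p>p^*$ we have $\lambda_1<1<\lambda_p$, and we define
$$\beta=\frac{\lambda_p-\lambda_1}{\lambda_p-1+p(1-\lambda_1)}.$$
We call $(\alpha,p)$ *admissible* if $p>p^*$ and either $p\le2$ or
$$L(p)\le\min\{2(1+\alpha)^{p-1},\ (1+\alpha)^{p+1}\}.$$
For $\alpha=1/2$ this means $\log3<p\le3$.

**Theorem 2.3.** *Fix $0<\alpha<1$ and $p>p^*$. Let $q/n\to\alpha$, $k\to\infty$ and $\log k=o(n)$. Then $\beta<\lambda_p/p$, and*
$$h_{q,p}(n,k)=k^{\lambda_p/p+o(1)},\qquad m_{q,p}(n,k)\le k^{\beta+o(1)}.$$
*If $(\alpha,p)$ is admissible, then $m_{q,p}(n,k)=k^{\beta+o(1)}$.*

All three proofs use the reduction to down-sets in Lemma 3.1. The other dependencies are as follows.

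```
Lemma 3.2 --> Cor. 3.3 -----------------------> Thm. 2.1
Lemmas 3.2, 3.4 ------------------------------> Thm. 2.2

Lemma 5.1 --> Lemma 5.2 --+
Lemmas 3.4, 5.3 ----------+--> Thm. 4.1 --+
Lemmas 4.2, 4.3 --------------------------+---> Thm. 2.3
```

## 3 Proving Theorems 2.1 and 2.2

We identify a row with the set of columns in which it has a 1, and a matrix with a family $\mathcal A\subseteq2^{[n]}$. Then $dif(M(Q))$ becomes
$$F_{\mathcal A}(Q)=|\{S\cap Q:S\in\mathcal A\}|.$$
We drop the subscript when the family is clear. The *value* of a set $S$ is $\sum_{i\in S}2^{i-1}$. With columns numbered from the right, $H_{n,k}$ is the *initial segment* $\mathcal H_k$ consisting of the sets of value less than $k$.

A *down-set* is a family closed under taking subsets. For a down-set $\mathcal D$ we have $F_{\mathcal D}(Q)=|\mathcal D\cap2^Q|$. Its *sections* at a column $i$ are the down-sets
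$$\mathcal D^0=\{S\in\mathcal D:i\notin S\}\ \supseteq\ \mathcal D^1=\{S\setminus\{i\}:i\in S\in\mathcal D\}.$$

Throughout, $\mathbb E$ refers to a random set $Q$ containing each column independently with probability $\alpha$. For a $d$-dimensional cube, that is, the family of all subsets of a $d$-set, we have $\mathbb EF^r=L(r)^d$.

**Lemma 3.1** (Alon [1], Frankl [8]). *For every $\mathcal A\subseteq2^{[n]}$ there is a down-set $\mathcal D\subseteq 2^{[n]}$ with $|\mathcal D|=|\mathcal A|$ and $F_{\mathcal D}(Q)\le F_{\mathcal A}(Q)$ for all $Q$.*

Call $g:2^{[n]}\to\mathbb R$ *regular* if it is nonincreasing under inclusion and $g(S\cup\{i\})\le g(S\cup\{j\})$ whenever $i<j$ and $i,j\notin S$. Write $g(\mathcal A)=\sum_{S\in\mathcal A}g(S)$. The next lemma is the classical compression argument for the binary order (see [9]), carried out with weights.

**Lemma 3.2.** *If $g$ is regular and $\mathcal D$ is a down-set of size $k$, then $g(\mathcal D)\ge g(\mathcal H_k)$.*

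*Proof.* We use induction on $n$, the case $n\le1$ being trivial. Among the down-sets of size $k$ that minimize $g$, choose $\mathcal D$ with the least total value.

Fix a column $i$, and replace both sections by initial segments of $2^{[n]\setminus\{i\}}$ of the same sizes. The result is a down-set. Its weight is no larger, by induction applied to the regular functions $S\mapsto g(S)$ and $S\mapsto g(S\cup\{i\})$. Its total value is smaller unless nothing has changed. Hence all sections of $\mathcal D$ are initial segments.

Suppose $\mathcal D\ne\mathcal H_k$. If a non-member has smaller value than a member, the two cannot agree in any column, so they are complementary. This applies to the first non-member $X$ and the last member $Y$. A set strictly between them would be the complement of one of them, which is impossible. Thus $X$ and $Y$ are consecutive and complementary, so $X=[n-1]$ and $Y=\{n\}$. Replacing $Y$ by $X$ turns $\mathcal D$ into $\mathcal H_k$, and $g(X)\le g(\{1\})\le g(Y)$. ∎

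**Corollary 3.3.** *Let $w:2^{[n]}\to[0,\infty)$ satisfy $w(R\cup\{i\})\le w(R\cup\{j\})$ whenever $i<j$ and $i,j\notin R$. Then $\mathcal H_k$ minimizes $\sum_Qw(Q)F_{\mathcal A}(Q)$ over families of size $k$.*

*Proof.* By Lemma 3.1 it suffices to consider down-sets. For these the sum equals $g(\mathcal A)$, where $g(S)=\sum_{Q\supseteq S}w(Q)$. This function is nonincreasing. Also, $g(S\cup\{j\})-g(S\cup\{i\})$ is the sum of $w(R\cup\{j\})-w(R\cup\{i\})$ over all $R\supseteq S$ avoiding $i$ and $j$. So $g$ is regular, and Lemma 3.2 applies. ∎

In particular, if the examples have sizes $s_1\ge\dots\ge s_n$, then $H_{n,k}$ has the fewest witnesses within any given bound on total size.

*Proof of Theorem 2.1.* Let $\Phi(\mathcal A)=\sum_{|Q|=q}\varphi(F_{\mathcal A}(Q))$. By Lemma 3.1 some down-set minimizes $\Phi$ among families of size $k$. Choose such a down-set $\mathcal D$ with the least total value.

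Fix $i<j$. Among the sets $S$ avoiding $i$ and $j$, let $\mathcal U$ consist of those with $S\cup\{i\}\in\mathcal D$, and $\mathcal V$ of those with $S\cup\{j\}\in\mathcal D$. Apply the usual shift, which replaces $\mathcal U$ by $\mathcal U\cup\mathcal V$ and $\mathcal V$ by $\mathcal U\cap\mathcal V$. This gives a down-set of size $k$.

If $Q$ contains both or neither of $i,j$, then $F(Q)$ is unchanged. If $R$ avoids both, then $F(R\cup\{i\})+F(R\cup\{j\})$ is unchanged, and the new first term is at least as large as both old terms. By concavity, $\Phi$ does not increase. The total value decreases unless $\mathcal V\subseteq\mathcal U$. Hence $\mathcal V\subseteq\mathcal U$, and so
$$F_{\mathcal D}(R\cup\{i\})\ge F_{\mathcal D}(R\cup\{j\}).$$

For $|Q|=q$ let $w(Q)$ be the right derivative of $\varphi$ at $F_{\mathcal D}(Q)$, and let $w(Q)=0$ otherwise. This derivative is nonnegative and nonincreasing, so Corollary 3.3 applies to $w$. Together with concavity it gives
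$$\Phi(\mathcal H_k)-\Phi(\mathcal D)\le\sum_Qw(Q)\big(F_{\mathcal H_k}(Q)-F_{\mathcal D}(Q)\big)\le0.$$
For the power means, take $\varphi(x)=x^p/p$, or $\varphi(x)=\log x$ when $p=0$. ∎

For $p>1$ we use the polynomial $P_{\mathcal D}(x)=\sum_{S\in\mathcal D}x^{|S|}$. For a down-set, $P_{\mathcal D}(1)=|\mathcal D|$ and $P_{\mathcal D}(\alpha)=\mathbb EF_{\mathcal D}$. The following bound is of Kruskal–Katona type. For $x=\alpha$ and $z=1$ it gives the exponent $\log(1+\alpha)$ that appears in [2, 4].

**Lemma 3.4.** *Let $\mathcal D$ be a down-set, let $0<x\le z$, and define $r\ge1$ by $(1+x)^r=1+z$. Then $P_{\mathcal D}(x)^r\ge P_{\mathcal D}(z)$.*

*Proof.* For $u\ge v\ge0$, the difference $(u+xv)^r-u^r$ is nondecreasing in $u$, so it is at least its value $zv^r$ at $u=v$. Apply this with $u=P_{\mathcal D^0}(x)$ and $v=P_{\mathcal D^1}(x)$. Induction on $n$, starting from the trivial case $n=0$, gives
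$$P_{\mathcal D}(x)^r\ge P_{\mathcal D^0}(x)^r+zP_{\mathcal D^1}(x)^r\ge P_{\mathcal D^0}(z)+zP_{\mathcal D^1}(z)=P_{\mathcal D}(z).\qquad∎$$

*Proof of Theorem 2.2.* (a) Let $\mathcal D$ be a down-set of size $k$, and put $c=2^p-1$, so that $1\le c\le n/q$. Lemma 3.4, applied to $\mathcal D\cap2^Q$ with $x=1$ and $z=c$, gives
$$F_{\mathcal D}(Q)^p\ge\sum_{S\in\mathcal D,\ S\subseteq Q}c^{|S|},\tag{1}$$
with equality if $\mathcal D$ is a cube. Averaging over the $q$-sets gives $m_{q,p}(\mathcal D)^p\ge g(\mathcal D)$, where
$$g(S)=c^{|S|}\binom{n-|S|}{q-|S|}\Big/\binom nq.$$
Adding an element to a set of size $s<q$ multiplies $g$ by $c(q-s)/(n-s)\le1$, and $g$ vanishes on sets of size greater than $q$. So $g$ is regular. For $k=2^d$, Lemma 3.2 and the equality case of (1) give
$$m_{q,p}(\mathcal D)^p\ge g(2^{[d]})=h_{q,p}(n,k)^p.$$
Deleting rows never enlarges a projection. Hence, for $2^d<k<2^{d+1}$,
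$$h_{q,p}(n,k)^p\le g(2^{[d+1]})\le2g(2^{[d]})=2m_{q,p}(n,2^d)^p\le2m_{q,p}(n,k)^p.$$

(b) For a fixed family padded with zero columns, $m_{q,p}^{\,p}$ tends to $\mathbb EF^p$. So it suffices to find $k$ and a family $\mathcal A$ with $|\mathcal A|\ge k$ and $\mathbb EF_{\mathcal A}^p<\mathbb EF_{\mathcal H_k}^p$.

Take $k=4^d+2^d$ and $\mathcal A=2^{[2d]}\cup2^I$, where $I$ is a set of $d+1$ further columns. Put
$$X=2^{|Q\cap[d]|},\qquad Y=2^{|Q\cap([2d]\setminus[d])|},\qquad Z=2^{|Q\cap I|},$$
and let $\xi$ be the indicator of $2d+1\in Q$. Then $F_{\mathcal H_k}=XY+\xi X$ and $F_{\mathcal A}\le XY+Z$. By convexity and independence,
$$\mathbb EF_{\mathcal H_k}^p-\mathbb E(XY)^p\ge p\,\mathbb E\big[\xi X^pY^{p-1}\big]=p\alpha\,L(p)^dL(p-1)^d,$$
while
$$\mathbb EF_{\mathcal A}^p-\mathbb E(XY)^p\le p\,\mathbb E\big[Z(XY+Z)^{p-1}\big]\le p2^{p-1}\big(L(1)^{d+1}L(p-1)^{2d}+L(p)^{d+1}\big).$$
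We have $L(p-1)>1$ and $L(p)-L(1)L(p-1)=\alpha(1-\alpha)(2^{p-1}-1)>0$. So for large $d$ the second bound is smaller than the first. ∎

At $p=p^*$ we have $c=1/\alpha$. Taking expectations in (1) and using Lemma 3.1 then shows that every family satisfies $\mathbb EF_{\mathcal A}^{p^*}\ge|\mathcal A|$. As $\alpha\to0$, the left side tends to the number of sets $Q$ with $F_{\mathcal A}(Q)=2^{|Q|}$. The critical inequality thus has as a limit Pajor's lemma [13], that $\mathcal A$ shatters at least $|\mathcal A|$ sets.

## 4 A sufficient condition

From now on $p>p^*$. Put
$$a=\frac{\lambda_p-1}{\lambda_p-\lambda_1},\qquad b=\frac{1-\lambda_1}{\lambda_p-\lambda_1}.$$
These numbers are positive and satisfy
$$a+b=1,\qquad L(1)^aL(p)^b=2,\qquad a+pb=1/\beta.\tag{2}$$
We derive Theorem 2.3 from the following inequality, postponing its proof to Section 5.

**Theorem 4.1.** *If $(\alpha,p)$ is admissible, then every family $\mathcal A\subseteq2^{[n]}$ satisfies*
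$$|\mathcal A|\le(\mathbb EF_{\mathcal A})^a\,(\mathbb EF_{\mathcal A}^p)^b.$$

By (2), equality holds for every cube. In the rest of this section, $n$, $q$ and $k$ vary as in Theorem 2.3.

**Lemma 4.2.** *Uniformly over down-sets $\mathcal D\subseteq2^{[n]}$ of size $k$, we have $m_{q,p}(\mathcal D)^p=k^{o(1)}\,\mathbb EF_{\mathcal D}^p$.*

*Proof.* Let $G(x)$ be the mean of $F^p$ when each column is chosen independently with probability $x$. For $0<x\le x'\le1$, obtain a set $Q$ of density $x$ from a set $Q'$ of density $x'$ by keeping each element with probability $x/x'$. Members of $\mathcal D$ have at most $\log k$ elements, so the conditional mean of $F(Q)$ is at least $(x/x')^{\log k}F(Q')$. By monotonicity and Jensen's inequality,
$$G(x)\le G(x')\le k^{p\log(x'/x)}G(x).\tag{3}$$

The mean $\mu_j$ of $F^p$ over the $j$-sets is nondecreasing in $j$ and lies in $[1,k^p]$. For fixed small $\varepsilon>0$ and large $n$, Chernoff's bound therefore gives
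$$G(\alpha-\varepsilon)\le\mu_q+k^pe^{-\Omega(n)}\le2\mu_q,\qquad G(\alpha+\varepsilon)\ge\mu_q/2.$$
By (3), both $G(\alpha\pm\varepsilon)$ are within a factor $k^{O(\varepsilon)}$ of $G(\alpha)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

The next construction evens out the projections by spreading the rows over many disjoint blocks of columns. It uses Rosenthal's inequality [14], which states that independent nonnegative random variables satisfy
$$\mathbb E\Big(\sum Z_i\Big)^p\le C_p\max\Big\{\sum\mathbb EZ_i^p,\ \Big(\sum\mathbb EZ_i\Big)^p\Big\}$$
for $p\ge1$, with $C_p$ depending only on $p$.

**Lemma 4.3.** *Fix a down-set $\mathcal D$ with at least two members, and put $u=\mathbb EF_{\mathcal D}$ and $v=\mathbb EF_{\mathcal D}^p$. If $|\mathcal D|=u^av^b$, then $m_{q,p}(n,k)\le k^{\beta+o(1)}$. If $|\mathcal D|>u^av^b$, the same holds with an exponent smaller than $\beta$.*

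*Proof.* Let $\tau=(v/u^p)^{1/(p-1)}\ge1$, so that $\tau v=(\tau u)^p$, and put
$$\gamma=\frac{\log(\tau u)}{\log(\tau|\mathcal D|)}.$$
By (2), $\tau u^av^b=(\tau u)^a(\tau v)^b=(\tau u)^{1/\beta}$, and $\tau u>1$. Thus $\gamma=\beta$ in the first case and $\gamma<\beta$ in the second. We show that the exponent $\gamma$ can be achieved.

The product of $N$ copies of $\mathcal D$ on disjoint columns has $|\mathcal D|^N$ members, and its two moments are $u^N$ and $v^N$. Let $\mathcal B$ be the union of $\lceil\tau^N\rceil$ copies of this product, again on disjoint columns. The copies share only the empty set, so $|\mathcal B|\ge(\tau|\mathcal D|)^N/2$. Moreover, $F_{\mathcal B}$ is at most the sum of the projection sizes of the copies, which are independent. Rosenthal's inequality gives
$$\mathbb EF_{\mathcal B}^p=O\big((\tau v)^N+(\tau u)^{pN}\big)=O\big((\tau u)^{pN}\big).$$
Given $\varepsilon>0$, we can therefore fix $N$ with $\mathbb EF_{\mathcal B}^p\le|\mathcal B|^{p(\gamma+\varepsilon)}$.

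Now take the product of $\lceil\log k/\log|\mathcal B|\rceil$ copies of $\mathcal B$. It needs $O(\log k)$ columns, which are available for large $n$. Delete maximal sets until $k$ members remain. The resulting down-set has $\mathbb EF^p=O(k^{p(\gamma+\varepsilon)})$, and Lemma 4.2 completes the proof. ∎

**Lemma 4.4.** *Theorem 2.3 follows from Theorem 4.1.*

*Proof.* Strict convexity gives $\lambda_p>p\lambda_1$. Hence $\lambda_p/\beta=a\lambda_p+pb\lambda_p>p(a\lambda_1+b\lambda_p)=p$, that is, $\beta<\lambda_p/p$.

The family $\mathcal H_k$ lies between the cubes of dimensions $\lfloor\log k\rfloor$ and $\lceil\log k\rceil$. So $\mathbb EF_{\mathcal H_k}^p=\Theta(k^{\lambda_p})$, and Lemma 4.2 gives the formula for $h_{q,p}(n,k)$. The upper bound on $m_{q,p}(n,k)$ is Lemma 4.3 for $\mathcal D=\{\emptyset,\{1\}\}$.

Finally, let $(\alpha,p)$ be admissible. By Lemma 3.1 the minimum $m_{q,p}(n,k)$ is attained at a down-set. For this down-set, Theorem 4.1 and Jensen's inequality give
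$$k\le(\mathbb EF^p)^{a/p+b}=(\mathbb EF^p)^{1/(p\beta)}.$$
Lemma 4.2 now gives $m_{q,p}(n,k)\ge k^{\beta-o(1)}$. ∎

## 5 Proving Theorem 4.1

For a down-set $\mathcal D$ and $T\in\mathcal D$, the *link* of $T$ is the nonempty down-set
$$\{S\subseteq[n]\setminus T:S\cup T\in\mathcal D\}.$$
We write $P_T$ for its polynomial. The plan is to express or bound each of $|\mathcal D|$, $\mathbb EF$ and $\mathbb EF^p$ by a sum over links, and then to compare the three sums term by term. The $p$-th moment requires a two-point inequality.

Let $\xi$ equal 1 with probability $\alpha$ and 0 otherwise, and write $\|Z\|_r=(\mathbb EZ^r)^{1/r}$. Define $y$ and $\sigma$ by
$$1+y=\|1+\xi\|_{\min\{1,\,p-1\}},\qquad\sigma=L(p)-(1+y)^p.$$
Thus $y=\alpha$ if $p\ge2$, and $(1+y)^{p-1}=L(p-1)$ if $p\le2$. Since $L(p)=\|1+\xi\|_p^p$, strict monotonicity of power means gives $\sigma>0$. Comparison with the geometric mean gives $1+y\ge2^\alpha$.

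**Lemma 5.1.** *For $u\ge v\ge0$,*
$$(1-\alpha)u^p+\alpha(u+v)^p\ge(u+yv)^p+\sigma v^p.$$

*Proof.* The case $v=0$ is trivial, so by homogeneity take $v=1$. Equality holds at $u=1$. The derivative in $u$ of the left side minus the right side is
$$p\big(\mathbb E(u+\xi)^{p-1}-(u+y)^{p-1}\big).$$
For $p\ge2$ this is nonnegative by Jensen's inequality. For $1<p<2$ and $u\ge1$ it is nonnegative by the reverse Minkowski inequality, which gives
$$\|u+\xi\|_{p-1}\ge(u-1)+\|1+\xi\|_{p-1}=u+y.\qquad∎$$

We now tensorize, in the manner of Bonami [5]. For $p=2$ the next lemma holds with equality and is Parseval's identity.

**Lemma 5.2.** *Every down-set $\mathcal D$ satisfies $\ \mathbb EF_{\mathcal D}^p\ge\sum_{T\in\mathcal D}\sigma^{|T|}P_T(y)^p$.*

*Proof.* Consider polynomials $f=\sum_{S\subseteq[n]}w(S)\prod_{i\in S}x_i$ whose coefficients $w(S)$ are nonnegative and nonincreasing under inclusion. Let $\partial_T$ denote differentiation once in each variable indexed by $T$, and let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. We prove by induction on $n$ that
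$$\mathbb Ef(\xi_1,\dots,\xi_n)^p\ge\sum_{T\subseteq[n]}\sigma^{|T|}\big(\partial_Tf(y,\dots,y)\big)^p.\tag{4}$$

For $n=0$ this is an equality. Otherwise write $f=f_0+x_nf_1$. We have $f_0\ge f_1\ge0$ at nonnegative arguments, so Lemma 5.1 in the last variable gives
$$\mathbb Ef^p\ge\mathbb E(f_0+yf_1)^p+\sigma\,\mathbb Ef_1^p.$$
Both $f_0+yf_1$ and $f_1$ again have nonnegative, nonincreasing coefficients. By induction, the first summand is at least the sum of the terms of (4) with $n\notin T$, and the second is at least the sum of those with $n\in T$. This proves (4).

If $w$ is the indicator of $\mathcal D$, then $f(\xi_1,\dots,\xi_n)$ is distributed as $F_{\mathcal D}(Q)$. Also, $\partial_Tf(y,\dots,y)$ equals $P_T(y)$ for $T\in\mathcal D$ and vanishes otherwise. ∎

Put $t=\sigma/L(p)\in(0,1)$, and define $x$ and $z$ by the first two of the following equations. The third holds by the definition of $\sigma$.
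$$1+x=(1-t)L(1),\qquad1+z=2(1-t),\qquad(1+y)^p=(1-t)L(p).\tag{5}$$
Admissibility is used only in the next lemma.

**Lemma 5.3.** *If $(\alpha,p)$ is admissible, then $0\le x\le z$ and $0<y\le z$.*

*Proof.* We have $x\le z$ because $L(1)<2$, and $y>0$ because $1+y\ge2^\alpha$. By (5), the claims $y\le z$ and $x\ge0$ are equivalent, respectively, to
$$L(p)\le2(1+y)^{p-1}\qquad\text{and}\qquad L(p)\le(1+\alpha)(1+y)^p.$$
For $p>2$ we have $y=\alpha$, and these are the assumed inequalities.

Let $p\le2$. The first inequality follows from $2L(p-1)=L(p)+1-\alpha$. The same identity, with $L(p-1)\le1+\alpha$, gives
$$\frac{L(p)}{L(p-1)}\le2-\frac{1-\alpha}{1+\alpha}=\frac{1+3\alpha}{1+\alpha}\le\frac98(1+\alpha),$$
where the last step is equivalent to $(3\alpha-1)^2\ge0$. Since $p^*<2$, we have $\alpha>1/3$, and so $1+y\ge2^{1/3}>9/8$. Multiplying by $L(p-1)=(1+y)^{p-1}$ gives the second inequality. ∎

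*Proof of Theorem 4.1.* By Lemma 3.1 we may assume that the family is a nonempty down-set $\mathcal D$. The binomial theorem gives
$$P_{\mathcal D}(s+r)=\sum_{T\in\mathcal D}s^{|T|}P_T(r).$$
By (5), $2t+z=1$ and $L(1)t+x=\alpha$. Together with Lemma 5.2, this yields
$$
\begin{aligned}
|\mathcal D|&=\sum_{T\in\mathcal D}(2t)^{|T|}P_T(z),\\
\mathbb EF&=\sum_{T\in\mathcal D}(L(1)t)^{|T|}P_T(x),\\
\mathbb EF^p&\ge\sum_{T\in\mathcal D}(L(p)t)^{|T|}P_T(y)^p.
\end{aligned}
$$
From (2) and (5) we also have
$$2t=(L(1)t)^a(L(p)t)^b,\qquad1+z=(1+x)^a(1+y)^{pb}.$$

Fix $T\in\mathcal D$, and define the real number $d\ge0$ by $P_T(z)=(1+z)^d$. By Lemma 5.3 we can apply Lemma 3.4 to the link of $T$. It gives $P_T(y)\ge(1+y)^d$ and $P_T(x)\ge(1+x)^d$, the latter being trivial if $x=0$. Hence
$$P_T(z)\le P_T(x)^aP_T(y)^{pb}.$$
Summing over $T$ and applying Hölder's inequality, we obtain
$$|\mathcal D|\le\sum_{T\in\mathcal D}\Big((L(1)t)^{|T|}P_T(x)\Big)^a\Big((L(p)t)^{|T|}P_T(y)^p\Big)^b\le(\mathbb EF)^a(\mathbb EF^p)^b.\qquad∎$$

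With Lemma 4.4, the proof of Theorem 2.3 is complete.

## 6 Conclusion

The arithmetic mean treated in [10] is the last power mean that $H_{n,k}$ minimizes for every $k$. For powers of two, it remains optimal up to order $\log(1+n/q)$. Beyond that order, matrices built from unions of smaller cubes do better, and they have the optimal exponent for all admissible $(\alpha,p)$.

We have not determined the exponent for non-admissible pairs, and it is not always $\beta$. Take $\mathcal D=\{\emptyset,\{1\},\{2\}\}$, and let $\alpha\to0$ with $L(p)=4$. Then $a,b\to1/2$ and $\mathbb EF\to1$, while
$$\mathbb EF^p=(1-\alpha)^2+2\alpha(1-\alpha)2^p+\alpha^23^p\to7.$$
Since $3>\sqrt7$, Lemma 4.3 gives an exponent below $\beta$ for small $\alpha$. Some restriction in Theorem 4.1 is therefore necessary.

On the other hand, for fixed $\alpha$ and $p\to\infty$, the number $\beta$ tends to $1/(2-\log(1+\alpha))$, which is the coefficient of $r$ in the exponent of [2]. It remains open whether Theorem 4.1 holds for every $p>p^*$ when $\alpha\ge1/2$.

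## References

[1] N. Alon. On the density of sets of vectors. *Discrete Math.*, 46:199–202, 1983.

[2] N. Alon, G. Moshkovitz, and N. Solomon. Traces of hypergraphs. *J. London Math. Soc.*, 100:498–517, 2019.

[3] B. Bollobás and A. J. Radcliffe. Isoperimetric inequalities for faces of the cube and the grid. *European J. Combin.*, 11:323–333, 1990.

[4] B. Bollobás and A. J. Radcliffe. Defect Sauer results. *J. Combin. Theory Ser. A*, 72:189–208, 1995.

[5] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20(2):335–402, 1970.

[6] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43:23–37, 1986.

[7] C. Ferri, D. Garigliotti, B. A. T. Håvardstun, J. Hernández-Orallo, and J. A. Telle. When redundancy matters: Machine teaching of representations. arXiv:2401.12711, 2024.

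[8] P. Frankl. On the trace of finite sets. *J. Combin. Theory Ser. A*, 34:41–45, 1983.

[9] L. H. Harper. *Global Methods for Combinatorial Isoperimetric Problems*. Cambridge University Press, 2004.

[10] B. Håvardstun, J. Kratochvíl, J. Sunde, and J. A. Telle. On a combinatorial problem arising in machine teaching. arXiv:2402.04907, 2024.

[11] V. F. Lev and M. Rudnev. Minimizing the sum of projections of a finite set. arXiv:1610.02504, 2016.

[12] E. Milman and A. Yehudayoff. Sharp isoperimetric inequalities for affine quermassintegrals. arXiv:2005.04769, 2020.

[13] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[14] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8:273–303, 1970.

[15] H. U. Simon and J. A. Telle. The hierarchy of saturating matching numbers. arXiv:2503.14061, 2025.
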